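\documentclass[oneside,10pt]{amsart}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Nbar}{\overline{\mathbb N}}
\newcommand{\Baire}{{\N^\N}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fE}{\mathfrak E}
\newcommand{\fH}{\mathfrak H}
\newcommand{\Hsing}{\cH_{\mathrm{sing}}}
\newcommand{\Lim}{\mathrm{lim}}
\newcommand{\lesW}{\le_{\mathrm{sW}}}

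\begin{document}

\title{On Proper Learning of Singletons in a Convergent Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ackerman, Asilis, Di, Freer, and Tristan gave a computable presentation of a
PAC learnable class such that the limit map on Baire space is strongly
Weihrauch reducible to the parallelization of any proper PAC learner, taken
together with a sample function. We give a simpler proof, in which the class
consists of the singletons $\{n\}$, $n\in\N$, in the convergent sequence
$\N\cup\{\infty\}$. The proof needs no enumeration of programs, no Turing jump,
and no VC theory. The same class also yields their lower bound for discrete
index spaces.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intro}

A class of binary classifiers may be learnable in the statistical sense and yet
not be learnable by a program. The statistical question is settled by the
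Vapnik--Chervonenkis (VC) dimension: subject to measurability conditions, a
class is \emph{probably approximately correct (PAC) learnable} exactly when
this dimension is finite \cite{BEHW}. The question of computability was taken
up by Agarwal, Ananthakrishnan, Ben-David, Lechner, and Urner \cite{ALT} for
features in $\N$, and by Ackerman, Asilis, Di, Freer, and Tristan
\cite{AADFT,LICS} for features in a computable metric space.

The latter authors measure the difficulty of learning by Weihrauch
reducibility. They observe that for a computably presented class, one passage
to a limit suffices to minimize empirical error. Their main lower bound
\cite[Theorem~4.8]{AADFT} shows that limits cannot be avoided. It provides a
computable presentation of a PAC learnable class such that
\[
\Lim_{\Baire}\lesW(\widehat{\fA},m)
\]
for every proper PAC learner $\fA$ and every sample function $m$ for it, where
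$\widehat{\fA}$ stands for countably many simultaneous calls to $\fA$.

Their proof builds the Turing jump into the class. A feature is a program with
an oracle, an index is such a pair whose computation halts, and a hypothesis
compares programs and running times. The jump is recovered from the learner's
answers by further simulation, and the proof is completed by the theorem that
the jump is strongly Weihrauch equivalent to $\Lim_\Baire$.

We show that no computation needs to be built into the class. Take the
singletons $\{n\}$, $n\in\N$, in the space $\N\cup\{\infty\}$. On a long sample
consisting of copies of one positive example $x$, a proper learner returns some
singleton $\{g(x)\}$, and the PAC condition forces $g(x)=x$ when $x$ is finite.
Since $\infty+1=\infty$, it follows that
\[
g(x)=g(x+1)\quad\Longleftrightarrow\quad x=\infty .
\]
Thus two calls to the learner reveal whether a search goes on forever, and
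countably many such tests compute a limit. The test looks only at the learner's
answers, so the reduction is automatically strong. (The post-processing in the
proof of \cite[Theorem~4.8]{AADFT} consults the original oracle, and so needs
an additional step that passes this oracle through the learner.)

The paper is organized as follows. Section~\ref{subsec:related} discusses
earlier work and the ideas that we borrow from it, and Section~\ref{sec:prelim}
fixes the definitions. In Section~\ref{sec:class} we check directly that the
class of singletons is computably presented and PAC learnable. In
Section~\ref{sec:bounds} we briefly recall the upper bound and then prove the
main lower bound, Theorem~\ref{thm:main}. We also deduce the other lower bound
of \cite{AADFT}, which concerns discrete index spaces and the halting problem.

\subsection{Related work}\label{subsec:related}

The framework and the statements of the bounds are those of \cite{AADFT}. Our
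theorem numbers and comparisons refer to that version rather than to the
conference paper \cite{LICS}. Our class is what remains of theirs when a
computation is replaced by its running time. From them we also take the device
of training on a point mass, which goes back to \cite[Theorem~11]{ALT}. Akbari
and Harrison-Trainor \cite[Section~3]{AH} give a particularly short version of
the argument of \cite{ALT}, in which a proper learner decides the halting
problem.

For features in $\N$, computable learnability has since been characterized in
\cite{Sterkenburg,DKRS,KK}. A class on $\N$ cannot witness
Theorem~\ref{thm:main}, because its learners and their parallelizations are
continuous, while $\Lim_\Baire$ is not. It is shown in \cite{AH} that
effectively listable classes on $\N$ which are learnable but not computably
learnable must be unnatural, in a precise sense. The example here indicates how
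much changes when a single limit point is added to the features. The Weihrauch
complexity of PAC learning when the class is part of the input is studied in
\cite{BC}; in the present paper the class is fixed.

The other ingredients also have a history. Singletons are a familiar example of
the cost of proper learning; see, e.g., \cite{BHMZ}. Deciding a quantifier over
$\N$ by means of a function that is discontinuous along a convergent sequence
is known as Grilliot's trick \cite{Grilliot}; see \cite{Escardo} for functions
on $\N\cup\{\infty\}$. Our test for $x=\infty$ is an instance of this idea. The
passage from countably many such tests to a limit is the standard reduction of
$\Lim_\Baire$ to the parallelized limited principle of omniscience
\cite{BG,BGP}, and we write it out in full. Our contribution is to observe that
proper learning of singletons already supplies the test.

\section{Preliminaries}\label{sec:prelim}

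This section collects the definitions needed from \cite{AADFT}. For background
on computable analysis, see \cite{Weihrauch,BGP}.

\subsection{Names and Weihrauch reducibility}

A \defn{computable metric space} is a metric space with a dense sequence of
\defn{ideal points} whose mutual distances are uniformly computable. A
\defn{name} of a point $x$ is a sequence $(a_j)_{j\in\N}$ of ideal points,
given by their numbers, that converges to $x$ and satisfies $d(a_i,a_j)<2^{-i}$
for $i<j$. In particular, $d(a_j,x)\le 2^{-j}$. A sequence of points is named
by giving its length, if finite, and names of its terms. A map is
\defn{computable} if some machine turns each name of an argument into a name of
the value.

We give $\N$ and $\{0,1\}$ the discrete metric and Baire space $\Baire$ its
usual one. A name of $p\in\Baire$ can be computed from the values $p(i)$, and
conversely. A sequence in $\Baire$ converges exactly when it is eventually
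constant in each coordinate. A space is \defn{rich} if Cantor space embeds in
it computably, as is the case for $\Baire$.

\begin{definition}
A map $f$ is \defn{strongly Weihrauch reducible} to a map $F$, written
$f\lesW F$, if there are computable partial maps $K$ and $H$ on names, the
\defn{pre-processing} and the \defn{post-processing}, with the following
property. From any name of an argument $a$ of $f$, the map $K$ produces a name
of an argument $b$ of $F$ such that $H$ takes every name of $F(b)$ to a name of
$f(a)$.
\end{definition}

The \defn{parallelization} $\widehat F$ sends $(b_j)_{j\in\N}$ to
$(F(b_j))_{j\in\N}$. The \defn{limit map} $\Lim_\cI$ sends a convergent
sequence in the space $\cI$ to its limit. The map
$\emptyset'\colon\N\to\{0,1\}$ takes the value $1$ at $e$ exactly when program
$e$ halts on input $0$.

\subsection{PAC learning and presentations}

Let $\cX$ be a computable metric space of features, and let $\cY=\{0,1\}$. A
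\defn{hypothesis} is a Borel map $h\colon\cX\to\cY$. Its \defn{error} under a
Borel probability measure $\cD$ on $\cX\times\cY$ is
$L_\cD(h)=\cD\{(x,y):h(x)\ne y\}$. A \defn{sample} is a finite sequence
$S\in(\cX\times\cY)^{<\omega}$. The \defn{empirical error} $L_S(h)$ is the
error under the empirical distribution $\cD_S$ of $S$, and is $0$ if $S$ is
empty.

\begin{definition}
A \defn{learner} is a Borel map
$A\colon(\cX\times\cY)^{<\omega}\times\cX\to\cY$. It is a \defn{PAC learner}
for a class $\cH$ of hypotheses if there is a coordinatewise non-increasing
\defn{sample function} $m\colon(0,1)^2\to\N$ such that
\[
\Pr_{S\sim\cD^k}\Bigl[L_\cD\bigl(A(S,\cdot)\bigr)\le
\inf_{h\in\cH}L_\cD(h)+\epsilon\Bigr]\ge1-\delta
\]
for all $\cD$, all $\epsilon,\delta\in(0,1)$, and all
$k\ge m(\epsilon,\delta)$. The class is \defn{PAC learnable} if it has a PAC
learner. A learner is an \defn{empirical risk minimizer} (ERM) for $\cH$ if
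$A(S,\cdot)$ is always a member of $\cH$ of least empirical error on $S$.
\end{definition}

As in the lower bounds of \cite{AADFT}, learning is agnostic, that is, no
restriction is placed on $\cD$.

\begin{definition}
A \defn{computable presentation} of $\cH$ is a computable map
$\fH\colon\cI\times\cX\to\cY$ with $\cH=\{\fH(w,\cdot):w\in\cI\}$, where the
\defn{index space} $\cI$ is a computable metric space. A \defn{proper learner}
for $\fH$ is a map $\fA$ from samples to $\cI$. It \defn{induces} the map
$(S,x)\mapsto\fH(\fA(S),x)$. If the induced map is a PAC learner for $\cH$ with
sample function $m$, we call $\fA$ a \defn{proper PAC learner} with sample
function $m$.
\end{definition}

\section{The class of singletons}\label{sec:class}

Our feature space is $\Nbar=\N\cup\{\infty\}$, with metric
$d(x,x')=|2^{-x}-2^{-x'}|$ and ideal points $0,1,2,\dots$. Here $2^{-\infty}=0$
and $\infty+1=\infty$. This is a compact, and so complete, computable metric
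space. Each $x\in\Nbar$ has the \defn{standard name} $(\min(x,j))_{j\in\N}$.

We treat a discrete index space and a rich one together.

\begin{definition}
For $n\in\N$, let $h_n\colon\Nbar\to\cY$ be the indicator function of $\{n\}$,
and let $\Hsing=\{h_n:n\in\N\}$. Let $\cI$ be either $\N$ or $\Baire$, and
define $\pi\colon\cI\to\N$ by $\pi(w)=w$ or $\pi(w)=w(0)$, respectively. Set
\[
\fH_\cI(w,x)=h_{\pi(w)}(x).
\]
\end{definition}

The class $\Hsing$ has VC dimension $1$, but its learnability can be seen from
a variance calculation alone.

\begin{proposition}\label{prop:class}
The map $\fH_\cI$ is a computable presentation of $\Hsing$. This class is PAC
learnable, and every ERM for it is a PAC learner.
\end{proposition}

\begin{proof}
Every point of $\Nbar$ other than $n\in\N$ is at distance at least $2^{-n-1}$
from $n$. So for any name $(a_j)_{j\in\N}$ of $x$, we have $x=n$ if and only if
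$a_{n+2}=n$. As $\pi$ is computable and onto, the first claim follows.

An ERM exists because $L_S$ takes only finitely many values and every map on a
countable metric space is Borel. For $S\sim\cD^k$, summing over
$z\in\Nbar\times\cY$ gives
\[
\mathbb E\sum_z\bigl(\cD_S(z)-\cD(z)\bigr)^2
=\sum_z\frac{\cD(z)(1-\cD(z))}{k}\le\frac1k .
\]
If $k\ge16/(\epsilon^2\delta)$, then by Markov's inequality, with probability
at least $1-\delta$ we have $|\cD_S(z)-\cD(z)|\le\epsilon/4$ for all $z$. In
that event, for all $n,r\in\N$, the quantity
\[
L_\cD(h_n)-L_\cD(h_r)=\cD(n,0)-\cD(n,1)-\cD(r,0)+\cD(r,1)
\]
is within $\epsilon$ of $L_S(h_n)-L_S(h_r)$. It is therefore at most $\epsilon$
when $h_n$ minimizes $L_S$.
\end{proof}

\section{Complexity of proper learners}\label{sec:bounds}

We now determine what the proper PAC learners for $\fH_\cI$ must be able to
compute.

\subsection{Upper bounds}

For comparison, we first recall the upper bounds of
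\cite[Theorems~4.1, 4.2, and~4.4]{AADFT}. The argument is theirs, and as in
their proofs the ideal points are taken to belong to the index space. Our lower
bounds do not depend on it.

\begin{proposition}\label{prop:upper}
Every computable presentation $\fH\colon\cI\times\cX\to\cY$ has a proper learner
$\fE$ that induces an ERM and satisfies $\fE\lesW\Lim_\cI$. It is computable on
the samples that some member of the class fits without error. It is computable
on all samples if one can compute the number of ways in which the class labels
the features of a given sample.
\end{proposition}

\begin{proof}
The labeling of the features of $S$ by $\fH(w,\cdot)$ is computable from $S$
and $w$, and hence locally constant in $w$. So every labeling that occurs does
so at an ideal point. Among the first $t+1$ ideal points, let $w_t$ be the
earliest one of least empirical error. The sequence $(w_t)_{t\in\N}$ is
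computable from $S$ and eventually constant, and its limit $\fE(S)$ minimizes
the empirical error over $\cI$. The induced map is Borel, as a pointwise limit
of continuous maps. Finally, $w_t=\fE(S)$ as soon as $w_t$ has empirical error
$0$, or as soon as all labelings have appeared.
\end{proof}

\subsection{Lower bounds}

From now on, $\cI$ is $\N$ or $\Baire$. Given a proper PAC learner $\fA$ for
$\fH_\cI$ with sample function $m$, put $k=m(\frac12,\frac12)$. For
$x\in\Nbar$, let $S_x$ be the sample consisting of $k$ copies of $(x,1)$, and
define $g\colon\Nbar\to\N$ by
\[
g(x)=\pi\bigl(\fA(S_x)\bigr).
\]

\begin{lemma}\label{lem:test}
We have $g(n)=n$ for all $n\in\N$. Hence $g(x)=g(x+1)$ if and only if
$x=\infty$.
\end{lemma}

\begin{proof}
Under the point mass at $(n,1)$, a sample of size $k$ is almost surely $S_n$.
The hypothesis $h_n$ has error $0$, and every other member of $\Hsing$ has
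error $1$. So the PAC condition with $\epsilon=\delta=\frac12$ gives $g(n)=n$.
Thus $g(x)\ne g(x+1)$ for finite $x$, whereas $x=x+1$ for $x=\infty$.
\end{proof}

\subsubsection{The limit map}

To find a coordinate of a limit, we ask for every stage and every value whether
the coordinate keeps that value from that stage on. This proves
\cite[Theorem~4.8]{AADFT}, with either a rich or a discrete index space.

\begin{theorem}\label{thm:main}
For $\cI=\Baire$ and for $\cI=\N$, the map $\fH_\cI$ is a computable
presentation of a PAC learnable class, and every proper PAC learner $\fA$ for
$\fH_\cI$ satisfies
\[
\Lim_\Baire\lesW\widehat{\fA}.
\]
If $m$ is any sample function for $\fA$, then the reduction can be computed
from the integer $m(\frac12,\frac12)$ alone. In particular,
$\Lim_\Baire\lesW(\widehat{\fA},m)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:class}, only the reduction remains to be given. Let
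$(p_s)_{s\in\N}$ be a sequence in $\Baire$ with limit $p$. For $i,s,v\in\N$,
set
\[
x_{i,s,v}=\inf\{t\in\N:p_{s+t}(i)\ne v\}\in\Nbar,
\]
where $\inf\emptyset=\infty$. The $j$th terms of the standard names of
$x_{i,s,v}$ and $x_{i,s,v}+1$ are found by checking all $t<j$. So the
pre-processing can submit the samples $S_{x_{i,s,v}}$ and $S_{x_{i,s,v}+1}$,
for all triples $(i,s,v)$ in a fixed computable order, to $\widehat{\fA}$.

The post-processing applies $\pi$ to the answers. For each $i$, it searches for
a pair $(s,v)$ such that
\[
g(x_{i,s,v})=g(x_{i,s,v}+1),
\]
and outputs $v$ as the $i$th coordinate. By Lemma~\ref{lem:test}, this equation
holds exactly when $p_{s+t}(i)=v$ for all $t$. Since $p_s\to p$, such a pair
exists, and every such pair has $v=p(i)$.
\end{proof}

\begin{remark}
The last assertion of the theorem holds whether the pair $(\widehat{\fA},m)$ is
read as giving the pre-processing access to $m$, as in the proof in
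\cite{AADFT}, or as a product of maps. In the second case, $k$ is built into
the reduction, and a fixed query is sent to $m$ and its answer ignored.
\end{remark}

\begin{remark}
The bound is sharp. By Proposition~\ref{prop:class}, the map $\fE$ of
Proposition~\ref{prop:upper} is a proper PAC learner for $\fH_\cI$. Countably
many limits in $\N$ or $\Baire$ can be interleaved into one limit in $\Baire$,
and so $\widehat{\fE}\lesW\Lim_\Baire$.
\end{remark}

\subsubsection{The halting problem}

A single call to the learner decides an instance of the halting problem. With
$\cI=\N$, this gives \cite[Theorem~4.6]{AADFT}. (The example used there also
has discrete features, which the statement does not require.)

\begin{theorem}\label{thm:halting}
Every proper PAC learner $\fA$ for $\fH_\cI$ satisfies $\emptyset'\lesW\fA$,
and hence $\emptyset'\lesW(\fA,m)$ for each of its sample functions $m$.
\end{theorem}

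\begin{proof}
The reduction has two integers built in, namely $k$ and $c=g(\infty)$. Given
$e$, let $x$ be the least $t>c$ such that program $e$ halts on input $0$ within
$t$ steps, or $\infty$ if there is none. The standard name of $x$ is computable
from $e$, so we can submit $S_x$ to $\fA$. If the program halts, then
$g(x)=x>c$ by Lemma~\ref{lem:test}, and otherwise $g(x)=c$. The post-processing
outputs $1$ if $g(x)>c$ and $0$ if not.
\end{proof}

At the price of a second call one can do without $c$, by applying the test of
Lemma~\ref{lem:test} to the running time of $e$.

Finally, the failure of computable proper learning can be read off from the
lemma without any reduction.

\begin{corollary}
No proper PAC learner for $\fH_\cI$ is continuous. In particular, none is
computable, even relative to an oracle, and regardless of its sample function.
\end{corollary}

\begin{proof}
If $\fA$ were continuous, then $g$ would be too. But $n\to\infty$ in $\Nbar$,
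while the values $g(n)=n$ have no limit in $\N$.
\end{proof}

\end{document}
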